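\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Largest Minimum Pseudo-Weight of a Circulant Parity-Check Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parity-check matrix of column weight $J$ without four-cycles has minimum pseudo-weight at least $J+1$ on the Gaussian channel. We determine how far a circulant matrix can exceed this bound. Over all lengths, the largest minimum pseudo-weight of a circulant of weight $J$ is $J^{\log(\log J/\log\log J)+O(1)}$, with logarithms to base two, and explicit cyclic codes reach this order. We also find the largest value at each length, up to a factor polynomial in $J$. For every circulant with $J\ge3$, the first-order relaxation bound of Chaichanavong and Siegel is within a factor $8J^{3/2}$ of the true value. Finally, for $3\times L$ arrays of circulant permutation matrices with $L\ge4$ whose shifts satisfy no short linear relation, the first-order bound is exact and equals $24$. This covers Tanner's $(3,5)$ codes for every admissible prime above $120^4$.
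\end{abstract}

\section{Introduction}

The failures of Feldman's linear programming (LP) decoder~\cite{Fel03} are described by the fundamental cone of Koetter and Vontobel~\cite{KV03}. On the additive white Gaussian noise (AWGN) channel, the smallest pseudo-weight in this cone governs the error probability at high signal-to-noise ratio. It depends on the parity-check matrix, and not only on the code.

Chaichanavong and Siegel~\cite{CS05} gave two kinds of lower bounds on this quantity. Their column-weight bound is $J+1$ for a matrix of column weight $J$ without four-cycles. Their relaxation bounds, the simplest of which is the first-order bound, are found by solving linear programs. They noted that structure in the code reduces the number of programs, and they evaluated the bounds on four of Tanner's quasi-cyclic codes~\cite{TSF01}. Their results leave open how large the minimum pseudo-weight of a structured matrix can be, and how much of it the relaxation captures.

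We answer both questions for circulants, up to factors polynomial in the weight $J$. In Section~\ref{Sec:bounds}, we show that the largest minimum pseudo-weight of an $n\times n$ circulant of weight $J\ge4$ is
$$
J^{\log\lambda+O(1)},\qquad
\lambda=\min\left\{\frac{\log n}{\log J},\ \frac{\log J}{\log\log J}\right\}.
$$
(All logarithms are to base two.) Roughly speaking, squaring the length gains a factor $J$, until a ceiling is reached that is slightly superpolynomial in $J$. Cyclic codes whose check is a trace polynomial attain the ceiling to this accuracy. We also show that no lower bound can improve on the first-order bound by more than a factor $8J^{3/2}$ for any circulant with $J\ge3$.

In Section~\ref{Sec:arrays}, we return to the family tabulated in~\cite{CS05}. For all but finitely many of its members, the first-order bound, the minimum pseudo-weight and the minimum distance are all equal to $24$.

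\section{Pseudo-Weight and the First-Order Bound}

Let $H$ be a binary parity-check matrix with $n$ columns. Its \emph{fundamental cone} $K$ consists of the nonnegative $x\in\mathbb{R}^n$ such that
$$
x_i\le\sum_{j\in U\setminus\{i\}}x_j
$$
whenever $U$ is the support of a row and $i\in U$. The right side is increasing in $x$, so $K$ is closed under coordinatewise maxima as well as under sums. For all matrices considered here, $K$ contains the all-ones vector.

The AWGN \emph{pseudo-weight} of a nonzero $x\in K$ is $p(x)=\|x\|_1^2/\|x\|_2^2$. We write $w(H)$ for its minimum. Let
$$
\alpha_i=\max\{x_i \mid x\in K,\ \|x\|_1=1\}.
$$
The \emph{first-order bound} $F(H)$ of~\cite{CS05} is given by
$$
1/F(H)=\max\{\|x\|_2^2 \mid 0\le x_i\le\alpha_i,\ \|x\|_1=1\}.
$$
It is convenient to work with the minimum \emph{max-fractional weight}~\cite{Fel03,VK05},
$$
\mu(H)=\frac1{\max_i\alpha_i}
=\min_{x\in K,\ x\ne0}\frac{\|x\|_1}{\|x\|_\infty}.
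$$
Since $\|x\|_2^2\le\|x\|_\infty\|x\|_1$ and every codeword lies in $K$,
\begin{equation}\label{eq:chain}
1\le\mu(H)\le F(H)\le w(H)\le d_{\min},
\end{equation}
where $d_{\min}$ is the minimum distance (infinite for the zero code). If all $\alpha_i$ are equal, then a vector with $\lfloor\mu(H)\rfloor$ entries equal to $1/\mu(H)$ is feasible in the definition of $F(H)$. In that case
\begin{equation}\label{eq:two}
F(H)\le\mu(H)^2/\lfloor\mu(H)\rfloor\le2\mu(H).
\end{equation}

\section{Circulant Parity-Check Matrices}

A \emph{circulant of weight $J$} is specified by distinct shifts $s_1,\ldots,s_J\in\Z_n$. Its rows and columns are indexed by $\Z_n$, and row $b$ has support $\{b-s_1,\ldots,b-s_J\}$. The code consists of the polynomials annihilated by $h(z)=\sum_l z^{s_l}$ in $\F_2[z]/(z^n-1)$. A nonnegative vector $x$ lies in $K$ exactly when
\begin{equation}\label{eq:cone}
x(g)\le\sum_{j\ne i}x(g+s_i-s_j)
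\end{equation}
for all $g\in\Z_n$ and $1\le i\le J$. The cone is invariant under cyclic shifts, so~(\ref{eq:two}) applies. We assume throughout that $J\ge3$.

Let $e_1,\ldots,e_J$ be the unit vectors of $\Z^J$, and define $\phi:\Z^J\to\Z_n$ by $\phi(a)=\sum_l a_ls_l$. Let $N_d$ be the set of nonnegative integer vectors with coordinate sum $d$, and put
$$
A_d=\{u-v \mid u,v\in N_d\}.
$$
Let $T_d\subseteq N_d$ be the set of exponent vectors that have an odd coefficient in $(z_1+\cdots+z_J)^d$. These sets form the multinomial version of Pascal's triangle modulo two. They are a known source of large patterns that violate few translation-invariant checks; see Newman and Moore~\cite{NM99} and Haah~\cite{Haa13}. We need the following standard facts, where $\nu(d)$ is the number of ones in the binary expansion of $d$.

\begin{Lem}\label{Lem:pascal}
We have $|T_d|=J^{\nu(d)}$ and $T_{2^k}=\{2^ke_1,\ldots,2^ke_J\}$. If $u\in T_d$ and $u+e_i\notin T_{d+1}$, then $u+e_i-e_j\in T_d$ for some $j\ne i$.
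\end{Lem}

\begin{IEEEproof}
Modulo two, $(\sum_l z_l)^d$ is the product of the factors $\sum_l z_l^{2^r}$ over the powers $2^r$ in the binary expansion of $d$. The resulting $J^{\nu(d)}$ monomials are distinct, by uniqueness of binary expansions. For the last claim, the coefficient at $u+e_i$ in the $(d+1)$-st power has the parity of the number of $j$ with $u+e_i-e_j\in T_d$. This number is even, and $j=i$ is counted.
\end{IEEEproof}

\section{Bounds for Circulants}
\label{Sec:bounds}

Kelley and Sridhara~\cite{KS07} proved a tree bound on pseudo-weight that grows with the girth. A circulant with $J\ge3$ has girth at most six, so this bound gives no more than $J+1$. The value $J+1$ is exact for the codes of the projective planes $\mathrm{PG}(2,2^s)$~\cite{SV07}. The eigenvalue bound of~\cite{VK04} has been studied for circulants in~\cite{SF09,ZSF12}. We know of no earlier circulants whose minimum pseudo-weight was shown to be superpolynomial in $J$.

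In the other direction, the canonical completion~\cite{KV03,VK05} assigns the value $(J-1)^{-d}$ to each variable at distance $2d$ from a root in the Tanner graph. For a circulant this already gives a bound independent of $n$, because balls grow polynomially. To get the right dependence on $J$, we keep these values but use much smaller layers.

We begin with an upper and a lower estimate for $\mu(H)$. The theorems of this section are derived afterwards.

\begin{Pro}\label{Pro:upper}
Let $H$ be an $n\times n$ circulant of weight $J\ge3$. Put $D=\lceil\log n/\log(J-1)\rceil$ and $c_d=\binom{d+J-1}{d}(J-1)^{-d}$. Then
\begin{align}
\mu(H)&\le1+8J^{\log D},\label{eq:short}\\
\mu(H)&\le S(J):=\sum_{d\ge0}J^{\nu(d)}c_d<\infty.\label{eq:series}
\end{align}
Moreover, for every real $t$ with $1<t\le(J-1)/2$,
\begin{equation}\label{eq:long}
S(J)\le t\,8^t\max_{k\in\Z,\ k\ge0}J^kt^{-2^k}.
\end{equation}
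\end{Pro}

\begin{IEEEproof}
Define the layers
$$
V_d=\{\phi(u-v) \mid u\in T_d,\ v\in N_d\}.
$$
Let $x(g)=(J-1)^{-d}$ for the least $d$ with $g\in V_d$, and let $x(g)=0$ if there is no such $d$. (With $N_d$ in place of $T_d$, this would be the canonical completion.)

We verify~(\ref{eq:cone}). Suppose that $x(g)=(J-1)^{-d}$ and $g=\phi(u-v)$, with $u\in T_d$ and $v\in N_d$. Fix $i$.

Case 1: $u+e_i\notin T_{d+1}$. Lemma~\ref{Lem:pascal} gives $j\ne i$ with $u+e_i-e_j\in T_d$. Then $g+s_i-s_j\in V_d$, so one term on the right of~(\ref{eq:cone}) is at least $x(g)$.

Case 2: $u+e_i\in T_{d+1}$. For every $j\ne i$,
$$
g+s_i-s_j=\phi\bigl((u+e_i)-(v+e_j)\bigr)\in V_{d+1}.
$$
Each of the $J-1$ terms on the right is then at least $x(g)/(J-1)$.

Thus $x\in K$. Since $\|x\|_\infty=x(0)=1$, we have $\mu(H)\le\|x\|_1$. Layer $d$ contributes at most $|T_d||N_d|(J-1)^{-d}=J^{\nu(d)}c_d$ to $\|x\|_1$. As $\nu(d)\le\log(d+1)$, this is at most a polynomial in $d$ times $(J-1)^{-d}$. This proves~(\ref{eq:series}).

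For $0\le y\le1/2$ we have $(1-y)^{-1}\le4^y$. Hence, for $1\le t\le(J-1)/2$,
\begin{equation}\label{eq:gen}
\sum_{d\ge0}c_dt^d=\Bigl(1-\frac t{J-1}\Bigr)^{-J}\le4^{tJ/(J-1)}\le8^t.
\end{equation}
Taking $t=1$ shows that the layers with $d<D$ contribute at most $8J^{\log D}$. Every other entry of $x$ is at most $(J-1)^{-D}\le1/n$. This proves~(\ref{eq:short}).

Finally, $\nu(d)=k$ implies $d\ge2^k-1$, and so $J^{\nu(d)}t^{-d}\le tJ^kt^{-2^k}$. Multiplying by $c_dt^d$ and using~(\ref{eq:gen}) gives~(\ref{eq:long}).
\end{IEEEproof}

The first $d$ with $\nu(d)=k$ is $2^k-1$. The next proposition shows that the factor $J^k$ cannot be avoided at this depth, unless $\phi$ identifies many points.

\begin{Pro}\label{Pro:lower}
Let $k\ge1$, $d=2^k-1$ and $J>2d$. Let $H$ be a circulant of weight $J$ for which every element of $\Z_n$ has at most $R$ preimages in $A_d$ under $\phi$. Then
$$
\mu(H)\ge\frac{(J-2d)^k}{R\,k!\,(2d)^d}.
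$$
\end{Pro}

\begin{IEEEproof}
Let $x\in K$. By cyclic symmetry, it is enough to bound $x(0)$.

We consider walks in $\Z^J$ that start at $0$. Each step adds a vector $e_i-e_j$ with $j\ne i$; we say that it \emph{raises} $i$ and \emph{lowers} $j$. A walk has $k$ phases. Phase $r$ starts by selecting an index $i_r$ that no earlier step has raised or lowered. It then makes $2^{k-r}$ steps, each of which raises $i_r$ and lowers an arbitrary other index. There are $d$ steps in all, so the walk ends in $A_d$.

At most $2d$ indices are ever used, so each phase has at least $J-2d$ choices of $i_r$. Apply~(\ref{eq:cone}) at every step and sum over these choices. This gives
\begin{equation}\label{eq:walks}
(J-2d)^kx(0)\le\sum_{a\in A_d}m(a)\,x(\phi(a)),
\end{equation}
where $m(a)$ is the number of walks that end at $a$.

Consider one such walk. Coordinate $i_r$ equals $2^{k-r}$ at the end of phase $r$, and only $2^{k-r}-1$ steps follow. Therefore $a_{i_r}\ge1$. Any other coordinate is never raised, so it ends negative if it is ever lowered, and zero otherwise. It follows that $\{i_1,\ldots,i_k\}$ is the set of positive coordinates of $a$, and that every lowered index lies in the support of $a$.

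Given $a$, there are thus at most $k!$ choices for $(i_1,\ldots,i_k)$, and at most $2d$ choices for the index lowered at each step. So $m(a)\le k!\,(2d)^d$, and the right side of~(\ref{eq:walks}) is at most $R\,k!\,(2d)^d\|x\|_1$.
\end{IEEEproof}

\subsection{Accuracy of the First-Order Bound}

A vector attaining $\mu(H)$ may have only one large entry, and then its pseudo-weight can be of order $\mu(H)^2$. For a circulant we can do better, by using copies of this vector to repair the few checks that a large set $T_d$ violates.

\begin{Thm}\label{Thm:accuracy}
Every circulant $H$ of weight $J\ge3$ satisfies
$$
F(H)\le w(H)\le8J^{3/2}\mu(H)\le8J^{3/2}F(H).
$$
\end{Thm}

\begin{IEEEproof}
Only the middle inequality is new. Write $\mu=\mu(H)$, and choose $y\in K$ with $\|y\|_\infty=1$ and $\|y\|_1=\mu$. For a row $b$, take three cyclic shifts of $y$ that equal $1$ at $b-s_1$, $b-s_2$ and $b-s_3$, respectively. Let $y^b$ be their coordinatewise maximum. Then $y^b\in K$ and $\|y^b\|_1\le3\mu$. Since no entry of $y^b$ exceeds $1$, we also have
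\begin{equation}\label{eq:slack}
y^b(b-s_i)+1\le\sum_{j\ne i}y^b(b-s_j)\quad\mbox{for all }i.
\end{equation}

Let $d=2^k-1$, and let $x^0(g)$ be the number of $u\in T_d$ with $\phi(u)=g$. Then $\|x^0\|_1=J^k$. The entries are integers, so $\|x^0\|_2^2\ge J^k$. We claim that, for all $b$ and $i$,
\begin{equation}\label{eq:defect}
x^0(b-s_i)\le\sum_{j\ne i}x^0(b-s_j)+|\{l \mid 2^ks_l=b\}|.
\end{equation}
The left side counts the $u\in T_d$ with $\phi(u+e_i)=b$. Those with $u+e_i\in T_{2^k}$ are covered by the last term. For each of the others, Lemma~\ref{Lem:pascal} gives $j\ne i$ and $u'=u+e_i-e_j\in T_d$, with $\phi(u')=b-s_j$. The pair $(j,u')$ determines $u$, which proves the claim.

By~(\ref{eq:slack}) and~(\ref{eq:defect}), the vector $x=x^0+\sum_{l=1}^Jy^{2^ks_l}$ lies in $K$. Its pseudo-weight is at most $(J^k+3J\mu)^2/J^k$. Choose $k\ge1$ so that $\theta=J^k/(3J\mu)$ lies in $[J^{-1/2},J^{1/2}]$. Then
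\begin{align*}
p(x)&\le3J\mu\,(\theta+2+\theta^{-1})\\
&\le3J\mu\,(J^{1/2}+2+J^{-1/2})\le8J^{3/2}\mu,
\end{align*}
where the last step uses $J\ge3$.
\end{IEEEproof}

\subsection{Codes from the Trace Polynomial}

A circulant may have full rank, so we want examples whose codes are large. For $q=2^m$, let $H_{q,J}$ be the circulant of length $n=q^J-1$ with
$$
h(z)=z+z^q+\cdots+z^{q^{J-1}}.
$$
For $q=2$ this is a cyclotomic idempotent, a type of check used for iterative decoding in~\cite{TTAA05}.

\begin{Thm}\label{Thm:trace}
Let $m\ge1$, $q=2^m$ and $J>2q$. The code of $H_{q,J}$ has dimension $q^{J-1}-1$, and
$$
\frac{(J-2q)^m}{3\,m!\,(8q)^q}\le F(H_{q,J})\le w(H_{q,J})\le d_{\min}\le J^m+1.
$$
\end{Thm}

\begin{IEEEproof}
The dimension is the degree of $\gcd(h,z^n-1)$. Since $h$ is the trace from $\F_{q^J}$ to $\F_q$, it has $q^{J-1}-1$ nonzero roots in $\F_{q^J}$, and the dimension follows.

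Modulo $z^n-1$ we have $h^q=h$, so $1+h^{q-1}$ is a codeword. It is nonzero because it takes the value $1$ at these roots. By Lemma~\ref{Lem:pascal}, its weight is at most $1+J^m$.

For the lower bound, we use Proposition~\ref{Pro:lower} with $k=m$ and $d=q-1$. A vector $a\in A_d$ has at most $2d$ nonzero entries, each of absolute value less than $q$. The integer $\sum_l a_lq^{l-1}$ lies in $[-n,n]$, so $\phi(a)$ leaves at most three possibilities for it. Given this integer, recover the digits $a_1,a_2,\ldots$ in order. The earlier digits determine the next one modulo $q$. Either it must be zero, or it has two possible values, both nonzero. The second case occurs at most $2d$ times. Hence we may take $R=3\cdot4^d$, and $R(2d)^d\le3(8q)^q$.
\end{IEEEproof}

For fixed $m$ and growing $J$, these codes have rate tending to $2^{-m}$. Their first-order bound has order $J^m$ and is within a constant factor of the minimum distance, whereas the column-weight bound is linear in $J$.

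\subsection{The Largest Possible Values}

Let $W(n,J)$ be the maximum of $w(H)$ over $n\times n$ circulants of weight $J$. Let $W(J)$ and $\Phi(J)$ be the suprema of $w(H)$ and $F(H)$, respectively, over circulants of weight $J$ and any length. For $J\ge4$, put
$$
\tau=\frac{\log J}{\log\log J},\qquad
\kappa=\lceil\log\tau\rceil,\qquad
E=\kappa-\frac{2^\kappa}{\tau}.
$$
The function $\theta-2^\theta$ stays between $-1$ and $-0.9$ on $[0,1]$, so $\log\tau-1\le E\le\log\tau-0.9$.

\begin{Thm}\label{Thm:ceiling}
As $J\to\infty$,
$$
\Phi(J)=J^{E+o(1)},\qquad J^{E-o(1)}\le W(J)\le J^{E+3/2+o(1)}.
$$
Both lower bounds are attained by $H_{q,J}$ with $q=2^\kappa$, whose code has rate at least $(1-o(1))/(2\tau)$.
\end{Thm}

\begin{IEEEproof}
For the upper bounds, apply~(\ref{eq:series}) and~(\ref{eq:long}) with $t=\tau$. Then $t8^t=J^{o(1)}$ and $t^{-2^k}=J^{-2^k/\tau'}$, where $\tau'=\log J/\log\tau=(1+o(1))\tau$.

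For $\sigma\ge1$, the sequence $k-2^k/\sigma$ has successive differences $1-2^k/\sigma$, so it is largest at $k=\lceil\log\sigma\rceil$. For $\sigma=\tau$, its maximum is $E$. For $\sigma=\tau'$, the maximizing $k$ has $2^k<2\tau'$, and
$$
k-\frac{2^k}{\tau'}\le k-\frac{2^k}{\tau}+2\left|\frac{\tau'}{\tau}-1\right|\le E+o(1).
$$
Thus $\mu(H)\le J^{E+o(1)}$ for every circulant of weight $J$. The two upper bounds follow from~(\ref{eq:two}) and Theorem~\ref{Thm:accuracy}.

For the lower bounds, apply Theorem~\ref{Thm:trace} with $m=\kappa$. Here $q<2\tau=o(\log J)$, so $(J-2q)^m=J^{\kappa-o(1)}$ and $3\,m!\,8^q=J^{o(1)}$. For large $J$ we also have $q^q\le(\log J)^q=J^{q/\tau}$. Therefore $F(H_{q,J})\ge J^{E-o(1)}$. The rate is $(1-o(1))/q$.
\end{IEEEproof}

\begin{Thm}\label{Thm:length}
Let $n\ge J\ge4$ and $\lambda=\min\{\log n/\log J,\ \tau\}$. Then
$$
W(n,J)=J^{\log\lambda+O(1)},
$$
with an absolute implied constant. Moreover, $F(H)\ge J^{\log\lambda-6}$ for all but a fraction at most $(\log n)/\sqrt n$ of the $n\times n$ circulants of weight $J$.
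\end{Thm}

\begin{IEEEproof}
In~(\ref{eq:short}) we have $D\le3\log n/\log J$. Together with Theorem~\ref{Thm:accuracy}, this gives $W(n,J)\le J^{\log(\log n/\log J)+O(1)}$. The bound $W(n,J)\le J^{\log\tau+O(1)}$ follows from Theorem~\ref{Thm:ceiling} for large $J$. For the finitely many other $J$, it follows from~(\ref{eq:series}) and Theorem~\ref{Thm:accuracy}.

If $\lambda<16$, the lower bound holds for every $H$, since $F(H)\ge1$. Otherwise let $k=\lfloor\log\lambda\rfloor-3\ge1$ and $d=2^k-1<\lambda/8$. Choose the shifts independently and uniformly from $\Z_n$.

The difference of two distinct elements of $A_d$ has a nonzero entry of absolute value at most $2d$. So $\phi$ annihilates it with probability at most $2d/n$. There are at most $J^{4d}\le\sqrt n$ such differences. Hence $\phi$ is injective on $A_d$ except with probability at most
$$
2d/\sqrt n\le(\log n)/\sqrt n<1.
$$
Injectivity implies that the shifts are distinct, so conditioning on distinct shifts only lowers this probability.

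When $\phi$ is injective on $A_d$, Proposition~\ref{Pro:lower} applies with $R=1$. Since $2d\le\tau/4\le(\log J)/4$ and $k\le d$, we have $J-2d\ge J/2$ and
$$
2^kk!\le(2d)^d\le(\log J)^\tau=J.
$$
Therefore $\mu(H)\ge J^{k-2}\ge J^{\log\lambda-6}$.
\end{IEEEproof}

Three comments on the scope of these results are in order:
\begin{itemize}
\item Deleting rows enlarges $K$. The upper bounds on $W(n,J)$ and $W(J)$ therefore hold for any set of cyclic shifts of one check. They do not cover matrices that include further dual codewords.

\item Theorem~\ref{Thm:length} concerns matrices and makes no claim about the dimension of their codes. The examples of large dimension are those of Theorem~\ref{Thm:trace}.

\item The exponent of $\Phi(J)$ is determined up to $o(1)$, and that of $W(J)$ up to $3/2+o(1)$. We do not know the best exponent in Theorem~\ref{Thm:accuracy}.
\end{itemize}

\section{Arrays of Column Weight Three}
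\label{Sec:arrays}

Now let $H$ be a $3\times L$ array of $N\times N$ circulant permutation matrices, with $L\ge4$ and shifts $s_{jl}\in\Z_N$. Variable $(l,g)$ belongs to the checks $(j,g+s_{jl})$ for $j=1,2,3$.

MacKay and Davey~\cite{MD01} showed that every such code has $d_{\min}\le24$; see also~\cite{SV12}. Kasai~\cite{Kas26} proved that random shifts attain this distance with probability $1-O_L(1/N)$, and obtained the corresponding result for every column weight. Less is known about the pseudo-weight. The girth is at most $12$~\cite{Fos04}, which limits the tree bound of~\cite{KS07} to $14$. The largest first-order and second-order bounds computed in~\cite{CS05} are $17.6$ and $21.5$.

A \emph{short relation} is a nonzero integer $3\times L$ matrix $M$ with zero row sums and zero column sums such that
$$
\sum_{j,l}|M_{jl}|\le16,\qquad\sum_{j,l}M_{jl}s_{jl}=0\ \mbox{ in }\Z_N.
$$

\begin{Pro}\label{Pro:24}
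If the shifts have no short relation, then $\mu(H)\ge24$.
\end{Pro}

The appendix proves this by an explicit dual certificate. In Tanner's $(3,5)$ codes~\cite{TSF01}, $N$ is a prime congruent to $1$ modulo $15$, and $s_{jl}=\beta^{j-1}\gamma^{l-1}$, where $\beta$ and $\gamma$ have multiplicative orders $3$ and $5$.

\begin{Thm}\label{Thm:24}
If $L\ge4$ and the shifts have no short relation, then
$$
F(H)=w(H)=d_{\min}=24.
$$
The condition holds for all but a fraction $O(L^8/N)$ of the choices of shifts. It holds for Tanner's $(3,5)$ codes whenever $N>120^4$.
\end{Thm}

\begin{IEEEproof}
The equalities follow from Proposition~\ref{Pro:24}, from~(\ref{eq:chain}), and from $d_{\min}\le24$.

Let $M\ne0$ have zero row and column sums, with $\sum|M_{jl}|\le16$. An entry of absolute value $r$ forces a total absolute value of at least $2r$ in its own row, and of at least $2r$ in the other two rows together. So $r\le4$, and $\sum M_{jl}^2\le64$.

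Such a matrix has at most eight nonzero columns, so there are $O(L^8)$ of them. For uniform shifts, each is a relation with probability at most $4/N$. This gives the stated fraction.

For Tanner's codes, let $\zeta_3$ and $\zeta_5$ be primitive complex roots of unity of orders $3$ and $5$, and put $\xi=\sum M_{jl}\zeta_3^{j-1}\zeta_5^{l-1}$. View $M$ as a function on $\Z_3\times\Z_5$. Seven of its Fourier coefficients vanish, by the row and column conditions. The other eight are the Galois conjugates of $\xi$. Hence $\xi\ne0$. By Parseval's identity and the inequality of arithmetic and geometric means, its algebraic norm satisfies
$$
0<|\mathrm{Norm}(\xi)|\le\Bigl(\frac{15}{8}\sum_{j,l}M_{jl}^2\Bigr)^4\le120^4.
$$
If $M$ is a relation, then $\xi$ lies in the kernel of the homomorphism $\Z[\zeta_3,\zeta_5]\to\F_N$ that sends $\zeta_3$ to $\beta$ and $\zeta_5$ to $\gamma$. Then $N$ divides the norm, and $N\le120^4$.
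\end{IEEEproof}

The girth of these codes was studied through a similar reduction to finitely many exceptional primes in~\cite{KNCS06}. Our threshold is crude, and the four codes tabulated in~\cite{CS05} lie below it. Above it, no lower bound can improve on the first-order bound at all.

\appendix[Proof of Proposition~\ref{Pro:24}]

We add up inequalities of the cone with nonnegative weights, as in the dual witness method of~\cite{FMSSW07}. Fix $x\in K$ and a variable $(a,g_0)$. We must show that $24\,x(a,g_0)\le\|x\|_1$.

First we set up coordinates near this variable. Identify each column index with the corresponding unit vector of $\Z^L$, and call it a \emph{letter}. A \emph{node} is a triple $X=(X_1,X_2,X_3)$ of vectors in $\Z^L$, each with coordinate sum zero, such that $X_1+X_2+X_3=a-l$ for some letter $l$. This letter is unique, and we call it the \emph{token} of $X$. The node represents the variable
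$$
\Bigl(l,\ g_0+\sum_{j,i}X_{ji}s_{ji}\Bigr).
$$
Let $f(X)$ be the value of $x$ at this variable. The root $(0,0,0)$ represents $(a,g_0)$.

The three \emph{checks} of a node are the triples obtained by adding its token in one of the three positions. We put that position in brackets; it is the only one with coordinate sum one. The $L$ \emph{neighbors} of a check are the nodes obtained by subtracting a letter in the bracketed position. They represent the $L$ variables of one row of $H$. Thus the value of $f$ at any neighbor is at most the sum of its values at the others.

The \emph{size} of a triple is the sum of its positive entries. Distinct nodes of size at most four represent distinct variables. This is clear if their tokens differ. If the tokens agree and the variables coincide, then the difference of the nodes is a short relation.

\begin{table}[ht]
\caption{Checks used in the certificate}
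\label{Tbl:checks}
\begin{center}
\begin{tabular}{|c|l|c|c|}\hline
type & check & source letter & weight\\\hline
1 & $([a],\ 0,\ 0)$ & $a$ & 23\\
2 & $(a-b,\ [b],\ 0)$ & $b$ & 10\\
3 & $([a+c-b],\ b-c,\ 0)$ & $c$ & 2\\
4 & $(a-b,\ b-c,\ [c])$ & $c$ & 5\\
5 & $([2a-b],\ b-a,\ 0)$ & $a$ & 4\\
6 & $(a-b,\ b-a,\ [a])$ & $a$ & 3\\
7 & $(c-b,\ b-c,\ [a])$ & $a$ & 1\\
8 & $(a-b,\ [2b-c],\ c-b)$ & $b$ & 3\\
9 & $([2a-b],\ b-c,\ c-a)$ & $a$ & 2\\
10 & $([a+d-b],\ b-c,\ c-d)$ & $d$ & 1\\
11 & $(a-b,\ [b+d-c],\ c-d)$ & $d$ & 1\\
12 & $(a-b,\ [2b-a],\ a-b)$ & $b$ & 3\\
13 & $(2a-2b,\ [2b-a],\ 0)$ & $b$ & 1\\
14 & $(2a-b-c,\ b-a,\ [c])$ & $c$ & 1\\\hline
\end{tabular}
\end{center}
\end{table}

In Table~\ref{Tbl:checks}, the letters $b,c,d$ are distinct and different from $a$. Each line stands for all checks obtained by choosing these letters and permuting the three positions. A check is counted once, even if it arises in several ways. No check has two types.

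The \emph{source} of a listed check is the neighbor obtained by subtracting the source letter. It is determined by the check itself. In types 3 and 10, the source letter is the positive letter in the bracket other than $a$. In type 11, it is the positive letter in the bracket that does not share a position with $a$. In the other types, the bracket has only one positive letter.

For each listed check, multiply the inequality
$$
0\le-f(\mbox{source})+\sum_{\text{other neighbors }X}f(X)
$$
by its weight. Adding the results gives $0\le\sum_XC(X)f(X)$. Every listed check has size at most four, so only nodes of size at most four occur. The root is the source of its three checks, and its coefficient is $-69$. We claim that $C(X)\le3$ for every other node.

\begin{table}[ht]
\caption{Contributions to $C(X)$ from the checks in the three positions. Subscripts give the type, and $0$ marks an unlisted check}
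\label{Tbl:nodes}
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
node $X$ & token & first & second & third\\\hline
$(a-b,0,0)$ & $b$ & $+23_{1}$ & $-10_{2}$ & $-10_{2}$\\\hline
$(a-b,b-c,0)$ & $c$ & $-2_{3}$ & $+10_{2}$ & $-5_{4}$\\
$(a-b,b-a,0)$ & $a$ & $-4_{5}$ & $+10_{2}$ & $-3_{6}$\\\hline
$(c-b,b-c,0)$ & $a$ & $+2_{3}$ & $+2_{3}$ & $-1_{7}$\\
$(a+c-2b,b-c,0)$ & $b$ & $+2_{3}$ & $0$ & $0$\\
$(a+c-b-d,b-c,0)$ & $d$ & $+2_{3}$ & $0$ & $0$\\\hline
$(a-b,b-c,c-a)$ & $a$ & $-2_{9}$ & $0$ & $+5_{4}$\\
$(a-b,b-c,c-b)$ & $b$ & $+1_{7}$ & $-3_{8}$ & $+5_{4}$\\
$(a-b,b-c,c-d)$ & $d$ & $-1_{10}$ & $-1_{11}$ & $+5_{4}$\\\hline
$(2a-2b,b-a,0)$ & $b$ & $+4_{5}$ & $-1_{13}$ & $0$\\
$(2a-b-c,b-a,0)$ & $c$ & $+4_{5}$ & $0$ & $-1_{14}$\\\hline
$(a-b,b-a,a-b)$ & $b$ & $+3_{6}$ & $-3_{12}$ & $+3_{6}$\\
$(a-b,b-a,a-c)$ & $c$ & $0$ & $0$ & $+3_{6}$\\\hline
\end{tabular}
\end{center}
\end{table}

Case 1: $X$ is a neighbor, other than the source, of a check of one of the types 1 to 6. The six blocks of Table~\ref{Tbl:nodes} list these nodes, one block for each type. In every line, the three contributions sum to at most $3$.

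Case 2: $X$ is such a neighbor of a check of type 8 or 12. Then its token is some $l\ne b$, and its size is four. The only negative letter in the two unbracketed positions is $b$. So the other two checks of $X$ have size five and are unlisted, and $C(X)=3$.

Case 3: $X$ is such a neighbor of a check of type 9. Then $X=(2a-b-l,\ b-c,\ c-a)$, with token $l\ne a$. Its third check has size five, and so does its second check unless $l=c$. If $l=c$, the second check is $(2a-b-c,\ [b],\ c-a)$, which has type 14. Hence $C(X)\le2+1$.

Case 4: none of the above holds. All remaining types have weight $1$, so each of the three checks of $X$ contributes at most $1$.

This proves the claim. Since $f\ge0$ and the nodes that occur represent distinct variables,
$$
69\,x(a,g_0)\le3\bigl(\|x\|_1-x(a,g_0)\bigr).
$$
Thus $24\,x(a,g_0)\le\|x\|_1$. \hfill$\blacksquare$

\end{document}
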